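# Almost-sure optimality and exact convergence rate of distributed eigenvector estimation for generic covariance matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DACMEE algorithm of Bertrand and Moonen estimates the $Q$ principal eigenvectors of a covariance matrix in a sensor network. Existing analyses prove convergence to some set of eigenvectors, and discard the wrong ones on the grounds that they are unstable. We determine when a random initialization justifies this step. We assume exact statistics, more than $Q$ channels per node, and a covariance matrix consisting of white noise plus a generic term of rank at least $\max(2Q,3)$. This includes almost every covariance matrix. From almost every initial point, the unmodified algorithm is then well defined at all times and never accumulates at a non-principal invariant subspace. If the local eigengaps stay bounded away from zero, as the original analysis assumes, it converges to the principal eigenvectors. We identify its exact linear rate and bound it in a way that is sharp up to a constant. Genericity cannot be dropped: in an explicit example that meets all the original assumptions, an open set of initial points converges to the second eigenvector. When the local problems are solved by power iterations, we prove almost-sure convergence without the gap assumption, for every positive definite covariance matrix satisfying an explicit nondegeneracy condition.**

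***Index Terms*—Wireless sensor networks, distributed estimation, principal component analysis, saddle points, monodromy**

## I. Introduction

### A. Context and contribution

The distributed adaptive covariance matrix eigenvector estimation (DACMEE) algorithm [1] performs principal component analysis when the channels of a signal are spread over the nodes of a network. The nodes exchange $Q$-dimensional compressed signals and take turns computing a small eigenvalue decomposition (EVD).

The main result of [1] (Theorems III.3 and III.4 there) states that the iterates converge to eigenvectors of the network-wide covariance matrix, and that only the principal ones form a stable equilibrium. It makes two assumptions on the trajectory: the compression matrices never lose rank, and the local eigengaps are bounded away from zero. Convergence to the *principal* eigenvectors is then inferred informally from the presence of estimation errors and numerical noise.

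We strengthen this result for fully-connected and tree networks with more than $Q$ channels per node. For a generic covariance matrix and almost every initial point, we prove the following.

1. The rank assumption holds automatically, and no local eigengap vanishes.
2. No invariant subspace other than the principal one is an accumulation point. Under the gap assumption of [1], the algorithm therefore converges to the principal eigenvectors, without noise or safeguards.
3. When the algorithm converges, its rate equals the spectral radius of an explicit product of projections.

We also show by example that the second statement fails for some non-generic matrices. Finally, we treat the power-iteration implementation suggested in [1], for which no assumption on the trajectory is needed.

### B. Relation to prior work

DACMEE is an instance of the later distributed adaptive signal fusion framework. For that framework, [2] proves convergence to stationary points under regularity conditions on the local problems, and optimality again rests on the instability of the other stationary points. Inexact local solvers, including the power method, are analyzed in [3], where the guarantees concern stationarity.

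Instability is turned into almost-sure avoidance in [4] for iteration maps with an invertible Jacobian, and in [5, Thm. 2] for maps whose Jacobian is invertible almost everywhere. Two-block alternating minimization is treated in [6] under a full-rank condition on the mixed Hessian.

These results do not apply to DACMEE, for two reasons. First, its Jacobian is singular everywhere, and a smooth singular map can send an open set onto a saddle point [5, Remark 6]. Second, the update is not a globally defined smooth map, because it breaks down at eigenvalue crossings and at losses of rank. After several iterations, these exceptional points could divide the initial points into regions with unrelated behavior.

We deal with the first difficulty by working with an iterate whose rank has stabilized. The second is the main obstacle. We resolve it by showing that, once the covariance matrix is allowed to vary, all choices of local eigenvectors are analytic continuations of one another.

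Several ingredients are classical. Generating a monodromy group by transpositions is a standard method [7], and the cone argument below comes from invariant manifold theory [8]. The local analysis uses the Ostrowski–Reich energy argument and a subspace correction estimate of the kind found in [9]. The slowly converging example embeds the coordinate descent example of [10]. The ascent inequality for power iterations is as in [11].

### C. Paper outline

Section II describes the problem and the algorithm. Section III gives the results for exact local EVDs, and Section IV for local power iterations. Section V concludes. The proofs are in Section VI.

## II. Preliminaries

### A. Problem statement

Consider $K\ge2$ nodes, where node $k$ has $M_k>Q$ channels, and let $M=\sum_kM_k$. Signals take values in $\mathbb F\in\{\mathbb R,\mathbb C\}$. As in [1], the covariance matrix $R$ is constant and its compressed versions are known exactly. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_M$.

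We identify a $Q$-dimensional subspace with its orthogonal projector $P$, and call $P$ *invariant* if $(I-P)RP=0$. The goal is to compute the projector $\hat P$ onto the $Q$ principal eigenvectors, which maximizes $J(P)=\operatorname{Tr}(RP)$. We write

$$R=AA^H+\sigma^2I,\qquad A\in\mathbb F^{M\times L},\quad Q\le L\le M,\quad \sigma\ge0. \tag{1}$$

A property holds for *generic* $A$ if it holds outside the zero set of a nonzero polynomial in the real coordinates of $A$. With $L=M$ and $\sigma=0$, this covers Lebesgue-almost every positive definite $R$. With $L<M$, it covers $L$ sources in white noise, which is the model simulated in [1].

For a set $B$ of nodes, $E_B$ is the coordinate projector onto their channels, and $E_k=E_{\{k\}}$. We call $P$ *regular* if every $E_kP$ has rank $Q$. We call $P$ an *eigenprojector* if its range is spanned by $Q$ eigenvectors of $R$ with eigenvalues larger than $\sigma^2$.

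### B. The DACMEE algorithm

For each node $q$, let $\mathcal B_q$ be a partition of the other nodes. In a fully-connected network it consists of singletons, and in a tree it consists of the branches at $q$. Our proofs allow any fixed partitions. Define

$$\mathcal S_q(P)=\operatorname{Range}(E_q)\oplus\bigoplus_{B\in\mathcal B_q}\operatorname{Range}(E_BP), \tag{2}$$

with orthogonal projector $\Pi_q(P)$. This space contains the range of $P$. For regular $P$, its dimension is $m_q=M_q+Q|\mathcal B_q|\ge2Q+1$.

Let $P^0$ project onto the range of the initial matrix $X^0\in\mathbb F^{M\times Q}$. In iteration $i$, node $q=(i\bmod K)+1$ computes the EVD of the compression of $R$ to $\mathcal S_q(P^i)$. Denote its eigenvalues, the Ritz values, by $\theta^i_1\ge\theta^i_2\ge\cdots$. The matrix $X^{i+1}$ contains the $Q$ leading orthonormal Ritz vectors, and $P^{i+1}$ projects onto their span. This is the algorithm in Tables I and II of [1]. The *local gap* is

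$$g^i=\theta^i_Q-\theta^i_{Q+1}.$$

A run is *regular up to time $n$* if $P^0,\dots,P^n$ are regular and $g^0,\dots,g^{n-1}>0$. Near a regular point with a positive gap, the update is a real-analytic map $T_q$. Regularity at all times implies the rank assumption of [1], and the gap assumption [1, eq. (40)] implies $\inf_ig^i>0$.

An update at node $q$ satisfies

$$\Pi_q(P^i)(I-P^{i+1})RP^{i+1}=0,\quad\text{hence}\quad E_q(I-P^{i+1})RP^{i+1}=0, \tag{3}$$

$$J(P^{i+1})-J(P^i)\ge\tfrac12\,g^i\,\|P^{i+1}-P^i\|_F^2. \tag{4}$$

Equation (3) is the Ritz equation. For (4), subtract $\theta^i_{Q+1}I$ from the compression. The result is at least $g^i$ on the range of $P^{i+1}$ and nonpositive on its complement in $\mathcal S_q(P^i)$. The gain is thus at least $g^i\operatorname{Tr}(P^{i+1}(I-P^i))$, which is the right-hand side of (4).

By (3), *a common subsequential limit of $K$ consecutive iterates is invariant*.

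## III. The DACMEE algorithm with exact local EVDs

### A. Convergence analysis

The first theorem removes the rank assumption.

**Theorem III.1.** *Let $L\ge\max(2Q,3)$ and let $A$ be generic. For almost every $X^0$, the run is regular at all times.*

*Proof:* See Appendices VI-A and VI-B. ∎

The second theorem is the main result.

**Theorem III.2.** *Let $L\ge\max(2Q,3)$ and let $A$ be generic. For almost every $X^0$, the following are equivalent:*

*(a) $\inf_ig^i>0$;*

*(b) $\|P^{i+1}-P^i\|_F\to0$;*

*(c) some accumulation point of $(P^i)$ is invariant;*

*(d) $P^i\to\hat P$, and the columns of $X^i$ converge to the $Q$ principal eigenvectors up to unit-modulus factors.*

*If $K=2$, or if $Q=1$ and the network is a star, all four statements hold for almost every $X^0$.*

*Proof:* See Appendix VI-C. ∎

**Remark I) The remaining assumption:** For general networks we do not prove that (a) holds almost surely. What is left open is a run that does not converge at all, in the manner of Powell's cycling examples [12], with $\liminf g^i=0$ and no invariant accumulation point. Such runs are excluded by assumption in [1]. They do not occur in the setting of Section IV.

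To describe the rate, let $P=XX^H$ be a regular eigenprojector, with $X^HX=I$, $RX=X\Lambda$ and $\Lambda$ diagonal. Define

$$\mathcal T=\{Z\in\mathbb F^{M\times Q}:X^HZ=0\},\qquad \mathcal T_q=\{Z\in\mathcal T:\Pi_q(P)Z=Z\},$$

$$h(Z,Z')=\operatorname{Re}\operatorname{Tr}\left(Z^HZ'\Lambda-Z^HRZ'\right),\qquad h(Z)=h(Z,Z). \tag{5}$$

If $P=\hat P$ and $\lambda_Q>\lambda_{Q+1}$, then $h$ is an inner product on $\mathcal T$. Let $\Phi_q$ be the $h$-orthogonal projection with kernel $\mathcal T_q$, and let $\varrho$ be the spectral radius of $\Phi_K\cdots\Phi_1$. Put

$$\kappa=\frac{\lambda_1-\lambda_M}{\lambda_Q-\lambda_{Q+1}}.$$

**Theorem III.3.** *Let $L\ge\max(2Q,3)$ and let $A$ be generic. For almost every $X^0$ for which (a)–(d) hold,*

$$\limsup_{i\to\infty}\|P^i-\hat P\|_F^{K/i}=\varrho,\qquad\text{and}\qquad \varrho^2\le1-\frac1{K\kappa}. \tag{6}$$

*The bound is sharp up to a constant: for $Q=1$, $M_k=2$, and every $K$ and topology, there is a nonempty open set of covariance matrices with $\varrho>1-20/(K\kappa)$, and $\kappa$ can be taken arbitrarily large.*

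*Proof:* See Appendix VI-D. ∎

### B. Necessity of a genericity condition

**Theorem III.4.** *Consider a fully-connected network with $K=4$, $M_k=2$ and $Q=1$. There is a positive definite $R$ with simple eigenvalues, and a nonempty open set of initial points, for which the run is regular at all times, $g^i\ge1/4$ for all $i$, and $P^i$ converges to the projector onto the second eigenvector of $R$.*

*Proof:* See Appendix VI-E. ∎

In exact arithmetic, the assumptions of [1] and a Gaussian initialization are therefore not sufficient for almost-sure optimality.

## IV. The DACMEE algorithm with local power iterations

Note 2 of [1] suggests replacing the local EVD by power iterations that start from the current estimate. With a fixed number $\nu\ge1$ of block power iterations, the update becomes

$$\operatorname{Range}(X^{i+1})=\operatorname{Range}\left((\Pi_q(P^i)R)^\nu X^i\right). \tag{7}$$

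Here genericity can be replaced by an explicit condition:

**(C1)** The eigenvalues $\lambda_1,\dots,\lambda_L$ are simple and larger than $\sigma^2$, and every eigenprojector is regular.

Appendix VI-C shows that (C1) holds for generic $A$.

**Theorem IV.1.** *Let $R$ in (1) be positive definite and satisfy (C1), and let $\nu\ge1$. For almost every $X^0$, all iterates of (7) are regular, and $\|P^i-\hat P\|_F$ tends to zero at least geometrically.*

*Proof:* See Appendix VI-F. ∎

## V. Conclusions

For generic covariance matrices and almost every initial point, DACMEE is well defined and can only converge to the principal subspace. Under the gap assumption of [1] it does converge, at the rate (6). Some condition on the covariance matrix is necessary for this. The gap assumption is unnecessary for two nodes, for stars with $Q=1$, and for local power iterations. Whether it can be removed for exact EVDs in all networks remains open.

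## VI. Appendix

We use three standard facts.

- On a connected complex manifold, the complement of the zero set of a nonzero holomorphic function is connected and dense. Every loop based in this complement can be deformed into it.
- A nonzero real-analytic function on a connected open set vanishes only on a null set.
- Sets defined by first-order formulas over the reals are semialgebraic, and a semialgebraic null set lies in the zero set of a nonzero polynomial [13].

### A. Connectedness of the space of complex runs

*Proof outline:* We allow complex parameters, and let every iteration select any $Q$ nonzero local eigenvalues. We show by induction that all such runs form one connected manifold. The induction hypothesis lets us compute the monodromy of the next step along any convenient runs. We use a constant run and a run that jumps only in its last step.

The shift $\sigma^2I$ does not affect the iterates, so we omit it here. Introduce weights $s_j$ and write $R=\sum_{j=1}^Ls_ja_ja_j^H$, where the $a_j$ are the columns of $A$. Let $\xi\in\mathbb R^N$ collect $s$ and the real coordinates of $A$ and $X^0$. The matrix $R$ is polynomial in $\xi$ and $P^0$ is rational in $\xi$. Both extend to $\xi\in\mathbb C^N$, as long as the polynomial $\det(X^{0H}X^0)$ does not vanish.

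Write a complex idempotent of rank $Q$ as $P=XY^T$ with $Y^TX=I$. Call it regular if $\det(Y^TE_BX)\ne0$ for every nonempty set $B$ of nodes, and then put

$$\Pi_q(P)=E_q+\sum_{B\in\mathcal B_q}E_BX(Y^TE_BX)^{-1}Y^TE_B.$$

The determinants and $\Pi_q(P)$ are independent of the factorization and holomorphic in $P$. For Hermitian $P$, these definitions agree with those of Section II.

Let $\Gamma_n$ be the set of tuples $(\xi,P^1,\dots,P^n)$ such that:

- $P^0(\xi),P^1,\dots,P^n$ are regular;
- each $P^{i+1}$ is a rank-$Q$ Riesz projector, belonging to nonzero eigenvalues, of $H^i=\Pi_q(P^i)R\,\Pi_q(P^i)$, where $q=(i\bmod K)+1$.

A Riesz projector continues holomorphically under perturbation. The continuation is locally unique, because Riesz projectors of one matrix commute, and commuting idempotents at distance less than one coincide. Thus $\Gamma_n\to\mathbb C^N$ is a local homeomorphism. It makes $\Gamma_n$ a complex manifold on which the $P^i$ are holomorphic.

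**Lemma VI.1.** *Let $b_1,\dots,b_k$ be linearly independent real vectors, where each $b_j$ with $j\ge2$ is non-orthogonal to an earlier one. Consider $H(s)=\sum_js_jb_jb_j^T$ on their span. Outside a proper algebraic subset of $\mathbb C^k$, its eigenvalues are simple and nonzero. Loops avoiding this subset, and any further proper algebraic subset, induce all permutations of the eigenvalues.*

*Proof:* The determinant is a nonzero multiple of $\prod_js_j$. Since loops can be deformed off proper algebraic subsets, it suffices to consider loops along which the eigenvalues are simple. We use induction on $k$, the case $k=1$ being trivial.

Choose a real $s'\in\mathbb R^{k-1}$ for which $H'=H(s',0)$ has $k-1$ simple nonzero eigenvalues. Its remaining eigenvalue is $0$. By induction, loops with $s_k=0$ give all permutations fixing this eigenvalue.

Let $\varphi(t)=b_k^T(tI-H')^{-1}b_k$. It has a pole at $0$ by linear independence, and a pole at some eigenvalue $\mu\neq0$ by non-orthogonality. Moreover,

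$$\det(tI-H(s',s_k))=\det(tI-H')\,(1-s_k\varphi(t)).$$

Move $t$ from $0$ to $\mu$, avoiding the finitely many points where $\varphi(t)=0$ or where $H(s',1/\varphi(t))$ has a multiple eigenvalue. Then $s_k=1/\varphi(t)$ traces a loop that carries the eigenvalue $0$ to $\mu$. Together with the earlier permutations, it generates the symmetric group. ∎

**Proposition VI.2.** *If $L\ge\max(2Q,3)$, then every $\Gamma_n$ is nonempty and connected.*

*Proof:* The set $\Gamma_0$ is the complement of a proper algebraic subset of $\mathbb C^N$. Suppose that $\Gamma_n$ is connected. Let $q$ be the updating node in iteration $n$, and put $\ell=\min(L,m_q)$. Then $\ell\ge2Q$ and $\ell\ge Q+2$. Since $H^n$ has rank at most $\ell$,

$$\det(tI-H^n)=t^{M-\ell}\chi(t),$$

where $\chi$ is monic of degree $\ell$ with holomorphic coefficients. Let $\Gamma_n^\circ$ be the set where $\chi(0)\operatorname{disc}\chi\ne0$. Step 1 shows that it is nonempty, so it is connected and dense. Let $G$ be the monodromy group of the roots of $\chi$ over $\Gamma_n^\circ$.

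In Steps 1 and 2 all vectors are real, $a_j=0$ for $j>\ell$, and only $s$ varies. Fix a regular $P=XX^T$ with $X^TX=I$ and range $\mathcal X$. Abbreviate $\mathcal S_k=\mathcal S_k(P)$ and $\Pi_k=\Pi_k(P)$. The space $\mathcal N=\mathcal S_q\cap\mathcal X^\perp$ has dimension at least $\ell-Q$.

*Step 1: constant runs.* Choose a basis $a_1,\dots,a_Q$ of $\mathcal X$ and vectors $a_{Q+1},\dots,a_\ell\in\mathcal N$, with each list as in Lemma VI.1. For every $k$, the spaces $\mathcal X$ and $\mathcal X^\perp$ are invariant under $\Pi_kR\Pi_k$. The eigenvalues on $\mathcal X$ are nonzero and different from those on $\mathcal X^\perp$ when the first $Q$ weights are $1$ and the others are $0$. The same therefore holds outside a proper algebraic set of weights. For such weights, the constant sequence $P,P,\dots$ is a run of any length.

Along these runs $H^n=R$. By Lemma VI.1, $\Gamma_n^\circ$ is nonempty, and $G$ contains the symmetric groups of two complementary sets of roots, of sizes $Q$ and $\ell-Q$.

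*Step 2: runs with one jump.* Let $p\ne q$ be the node preceding $q$. Choose a unit vector $w\in\mathcal X$ and put $\mathcal X_0=\mathcal X\cap w^\perp$. We claim that there is a unit vector $u\in\mathcal S_p\cap\mathcal X^\perp$ with

$$u\notin\mathcal S_q,\qquad E_ku\notin E_k\mathcal X_0\quad\text{for all }k. \tag{8}$$

It suffices to show that each condition excludes a proper subspace of $\mathcal S_p\cap\mathcal X^\perp$. For the first condition, $\dim E_p\mathcal S_q=Q<M_p$, so $\mathcal S_p\not\subset\mathcal S_q$, whereas $\mathcal X\subset\mathcal S_q$. For the others, put $D=X^TE_pX$. By regularity, $D$ and $I-D$ are invertible. The vectors $v=(I-P)E_pXc$, $c\in\mathbb R^Q$, belong to $\mathcal S_p\cap\mathcal X^\perp$ and satisfy

$$E_pv=E_pX(I-D)c,\qquad E_kv=-E_kXDc\quad(k\ne p).$$

Thus $E_kv$ ranges over all of $E_k\mathcal X$, which proves the claim.

Let $P^*$ project onto $\mathcal X^*=\mathcal X_0\oplus\operatorname{span}(u)$. It is regular by (8). Since $\mathcal X^*\subset\mathcal S_p$, comparing dimensions in (2) gives $\mathcal S_p(P^*)=\mathcal S_p$.

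As also $\mathcal S_q\not\subset\mathcal S_p$, there is a vector $z\perp\mathcal S_p$ with $\Pi_qz\ne0$. Let $a_1,\dots,a_{Q-1}$ be an orthonormal basis of $\mathcal X_0$, and take

$$a_Q=u,\qquad a_{Q+1}=w+z,\qquad a_{Q+2},\dots,a_\ell\in(\mathcal X+\operatorname{span}(u))^\perp.$$

The space $\mathcal X^*$ is invariant under $R$, and hence under its compressions to all $\mathcal S_k(P^*)$, with eigenvalues $s_1,\dots,s_Q$. Because $\Pi_pa_{Q+1}=w$, the space $\mathcal X$ is invariant under $\Pi_pR\Pi_p$, with eigenvalues $s_1,\dots,s_{Q-1},s_{Q+1}$. In each case, the remaining eigenvalues do not depend on the listed weights. Outside a proper algebraic set of weights, it follows that

$$P^0=\dots=P^{n-1}=P^*,\qquad P^n=P$$

defines a point of $\Gamma_n$. For $n=0$, the run consists of $P$ alone.

Put $b_j=\Pi_qa_j$. Along these runs, $H^n$ is the orthogonal sum of $\operatorname{diag}(s_1,\dots,s_{Q-1})$ on $\mathcal X_0$ and $\sum_{j=Q}^\ell s_jb_jb_j^T$. Here $b_Q\in\mathcal N$ is nonzero because $E_qu\ne0$, and $b_{Q+1}=w+\Pi_qz$ with $0\ne\Pi_qz\in\mathcal N$.

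Furthermore, $\Pi_q$ maps $(\mathcal X+\operatorname{span}(u))^\perp$ onto $\mathcal N$. Indeed, a vector of $\mathcal N$ orthogonal to the image is a multiple of $u$, and so vanishes by (8). We may therefore prescribe $b_{Q+2},\dots,b_\ell$ freely in $\mathcal N$. For a generic choice, $b_Q,\dots,b_\ell$ are independent and none is orthogonal to $b_{Q+2}$. Apply Lemma VI.1 with $b_{Q+2}$ listed first. It shows that $G$ contains the symmetric group of a set of $\ell-Q+1$ roots, fixing the other roots.

*Step 3: conclusion.* Transport these subgroups to one base point of $\Gamma_n^\circ$. Since $\ell-Q+1>\max(Q,\ell-Q)$, the set in Step 2 meets both sets in Step 1. The transpositions in $G$ thus connect all roots, and $G$ is the full symmetric group.

Define $\Gamma'_{n+1}$ like $\Gamma_{n+1}$, without requiring $P^{n+1}$ to be regular. Its part over $\Gamma_n^\circ$ is the covering space of $Q$-element sets of roots, which is connected because $G$ acts transitively on these sets. This part is dense, since $\Gamma'_{n+1}\to\Gamma_n$ is a local homeomorphism. Hence $\Gamma'_{n+1}$ is connected.

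Regularity of $P^{n+1}$ is the nonvanishing of a holomorphic function on $\Gamma'_{n+1}$. By Step 1, this function is not identically zero. Thus $\Gamma_{n+1}$ is nonempty and connected. ∎

### B. Proof of Theorem III.1

*Proof outline:* Connectedness gives the $n$-step map the same rank almost everywhere. These ranks eventually stabilize. The following lemma then controls the entire run, although the map is singular.

**Lemma VI.3.** *Let $\mathcal D$ be an open subset of a smooth manifold $\mathcal M$, and let $F:\mathcal D\to\mathcal M$ be smooth with $\operatorname{rank}DF\le d$. Suppose that, for almost every $x\in\mathcal M$, $F^2(x)$ is defined and $\operatorname{rank}D(F^2)(x)=d$. Then:*

*(i) almost every orbit is defined at all times;*

*(ii) if $x^*\in\mathcal D$ is a fixed point and $DF(x^*)$ has spectral radius $\varrho_*$, the points $x$ with*

$$F^j(x)\to x^*\quad\text{and}\quad\limsup_j\operatorname{dist}(F^j(x),x^*)^{1/j}<\varrho_*$$

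*form a null set. In particular, the basin of $x^*$ is null if $\varrho_*>1$.*

*Proof:* Let $\mathcal C$ be the class of null sets of the form $W=U\cap F^{-1}(B)$, with $U\subset\mathcal D$ open and $B$ Borel. We claim that $W\in\mathcal C$ implies $F^{-1}(W)\in\mathcal C$. This preimage has the required form, so we need only show that it is null.

Let $x\in F^{-1}(U)$ satisfy $\operatorname{rank}D(F^2)(x)=d$. Then $DF$ has its maximal rank $d$ at $F(x)$, and hence nearby. By the constant rank theorem, $F$ maps a neighborhood $U'\subset U$ of $F(x)$ submersively onto an embedded $d$-dimensional manifold $\mathcal V$. Since $U'\cap F^{-1}(B)$ is null, Fubini's theorem shows that $B\cap\mathcal V$ is null in $\mathcal V$ (empty if $d=0$). Near $x$, the map $F^2$ is a submersion into $\mathcal V$, so $F^{-2}(B)$ is null near $x$. Countably many such neighborhoods cover $F^{-1}(U)$ up to a null set. This proves the claim.

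Part (i) follows by applying the claim repeatedly to $F^{-1}(\mathcal M\setminus\mathcal D)\in\mathcal C$.

For (ii), work in a chart at $x^*$. Choose $0<r<\varrho_*$ different from all eigenvalue moduli of $\Phi=DF(x^*)$. Split vectors as $\delta=\delta_<+\delta_>$ along the spectral subspaces with moduli below and above $r$. In suitable Euclidean norms, the form $\psi(\delta)=\|\delta_<\|^2-\|\delta_>\|^2$ satisfies $\psi(\Phi\delta)\le r^2\psi(\delta)-c\|\delta\|^2$ for some $c>0$. On a small open ball $U$ around $x^*$, we therefore have

$$\psi(F(x)-F(x'))\le r^2\psi(x-x').$$

Let $W$ be the Borel set of points whose orbit stays in $U$ and satisfies $\|F^j(x)-x^*\|=o(r^j)$. If $x,x'\in W$ had $\psi(x-x')<0$, their orbits would stay at least a constant times $r^j$ apart, which is impossible. So $W$ meets each line parallel to a fixed $\delta_>\ne0$ at most once, and is null.

Moreover, $W=U\cap F^{-1}(W)$, so $W\in\mathcal C$, and all its iterated preimages are null. Taking the union over a sequence $r\uparrow\varrho_*$ proves (ii). ∎

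*Proof of the theorem:* Let $\Omega_n$ be the open set of real $\xi$ with $s>0$ whose DACMEE run is regular up to time $n$. Along such a run $\theta_Q^i>\theta_{Q+1}^i\ge0$, so the run belongs to $\Gamma_n$. Locally, it is the restriction of a holomorphic inverse of $\Gamma_n\to\mathbb C^N$. A holomorphic function that vanishes on an open piece of $\mathbb R^N$ vanishes on a complex neighborhood of it. By Proposition VI.2, a nonzero holomorphic function on $\Gamma_n$ is therefore nonzero at almost every run in $\Omega_n$.

Applied to $\chi(0)\operatorname{disc}\chi$, this shows that $g^n>0$ almost everywhere on $\Omega_n$. The same argument on $\Gamma'_{n+1}$ shows that $P^{n+1}$ is regular almost everywhere. By induction, every $\Omega_n$ has full measure in $\{s>0\}$.

Let $d_n$ be the maximal rank on $\Gamma_n$ of the Jacobian of $P^n$ with respect to the coordinates of $X^0$. At points of $\Omega_n$ the complex and real ranks agree, because Hermitian matrices that are independent over $\mathbb R$ are independent over $\mathbb C$. Considering minors, we find that the real rank is at most $d_n$ throughout $\Omega_n$, with equality almost everywhere. By the chain rule, $d_n$ is nonincreasing. Fix a positive multiple $n$ of $K$ with $d_n=d_{2n}=d$.

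By Fubini's theorem, there is an $s>0$ such that, for almost every $(A,X^0)$, the run is regular up to time $2n$ and the Jacobian of $P^{2n}$ has rank $d$. Rescaling the columns of $A$, we may take all $s_j=1$. The exceptional pairs form a semialgebraic null set, and so lie in the zero set of a nonzero polynomial $f(A,X^0)$. For generic $A$, the polynomial $f(A,\cdot)$ is nonzero.

The map $X^0\mapsto P^0$ is a submersion onto the Grassmannian. Consequently, **for generic $A$, the $n$-step map**

$$F=(T_K\circ\dots\circ T_1)^{n/K} \tag{9}$$

**satisfies the hypotheses of Lemma VI.3**, where $\mathcal D$ consists of the points whose run is regular up to time $n$. Part (i) proves the theorem. ∎

### C. Proof of Theorem III.2

*Proof outline:* We show that an invariant accumulation point is the limit of the run, and that the updates are smooth near it. Unless it equals $\hat P$, the linearization has spectral radius larger than one, and Lemma VI.3 applies.

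*Proof (part 1: generic equilibria):* For generic $A$, (C1) holds, and so does the following condition.

**(C2)** For every eigenprojector $P$ and node $q$, the eigenvalues of $R$ on $\operatorname{Range}(P)$ differ from its Ritz values on $\mathcal S_q(P)\cap\operatorname{Range}(P)^\perp$.

To see this, take $A$ standard Gaussian. The nonzero eigenvalues of $AA^H$ have a joint density and are independent of the eigenvectors, which are Haar distributed. This gives (C1) almost surely. The Ritz values in (C2) depend only on the eigenvectors and on the eigenvalues not belonging to $P$. Conditioning on these gives (C2) almost surely. Both conditions are semialgebraic, so they hold generically.

*Proof (part 2: capture):* Consider a run that is regular at all times. By the Courant–Fischer theorem, $\theta_Q^i$ is nondecreasing, and $\theta^0_Q>\theta^0_{Q+1}\ge\sigma^2$. Every invariant accumulation point is therefore one of the finitely many eigenprojectors.

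Let $P^*$ be such a point, approached along a subsequence with a fixed updating node $q$. The space $\mathcal S_q$ is continuous at $P^*$ by (C1), and $J(P^i)$ converges by (4). Hence $J(P^*)$ is the sum of the $Q$ largest Ritz values on $\mathcal S_q(P^*)$. By (C2), the gap there is positive and $T_q(P^*)=P^*$. The successors of the subsequence thus also tend to $P^*$. Repeating the argument, we find that every $T_q$ is analytic near $P^*$ and fixes it, with a positive gap.

Choose a compact neighborhood $U$ of $P^*$ that contains no other eigenprojector. Take it so small that the gaps in any $K$ consecutive updates starting in $U$ have a common positive lower bound. If a subsequence in $U$ converges, then by (4) the next $K$ iterates have the same limit. This limit is invariant, and so equals $P^*$. Thus the iterates lying in $U$ tend to $P^*$. By continuity, their successors eventually lie in $U$ too. It follows that $P^i\to P^*$.

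*Proof (part 3: linearization):* Use (5) at $P^*$, and the chart $Z\mapsto\operatorname{Range}(X+Z)$ on $\mathcal T$. The form $h$ is positive definite on each $\mathcal T_q$, since the local gaps are positive. On $\mathcal T$, its eigenvalues are the differences $\lambda_j-\lambda_l$, where $\lambda_j$ belongs to $P^*$ and $\lambda_l$ does not. So $h$ is nondegenerate, and it takes a negative value unless $P^*=\hat P$. Also $\sum_q\mathcal T_q=\mathcal T$, because

$$Z=\sum_q(I-P^*)E_qZ,\qquad (I-P^*)E_qZ\in\mathcal T_q. \tag{10}$$

Let $Z'=DT_q(P^*)Z$. The old and the new subspace both lie in $\mathcal S_q(P)$. Differentiating these two inclusions gives

$$\dot\Pi_qX+\Pi_qZ=Z,\qquad \dot\Pi_qX+\Pi_qZ'=Z',$$

so $Z'-Z\in\mathcal T_q$. Differentiating (3) gives $\Pi_q(RZ'-Z'\Lambda)=0$, that is, $h(Z',\mathcal T_q)=0$. Hence $DT_q(P^*)$ is the $h$-orthogonal projection with kernel $\mathcal T_q$, and

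$$h(Z')=h(Z)-h(Z'-Z). \tag{11}$$

Let $\Phi$ be the derivative of a full sweep. If $h(\Phi Z)=h(Z)$, then no step moves $Z$. In that case $Z$ is $h$-orthogonal to every $\mathcal T_q$, and so $Z=0$. By compactness, there is a $c>0$ with

$$h(\Phi Z)\le h(Z)-c\|Z\|_F^2\qquad(Z\in\mathcal T). \tag{12}$$

If $h(Z)<0$, then (12) shows that $-h(\Phi^jZ)$ grows exponentially. Thus $\Phi$ has spectral radius larger than one when $P^*\ne\hat P$. By Lemma VI.3(ii), applied to (9), the basin of each such $P^*$ is null.

*Proof (part 4: the equivalences):* Inequality (4) gives (a)⇒(b), and (3) gives (b)⇒(c). For almost every $X^0$, parts 2 and 3 show that (c) implies $P^i\to\hat P$. The individual Ritz vectors then converge because $\lambda_1,\dots,\lambda_Q$ are simple, which gives (d). Under (d), $\theta_Q^i\to\lambda_Q$, while $\theta^i_{Q+1}\le\lambda_{Q+1}$ by interlacing. Since every $g^i$ is positive, (a) follows.

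Suppose that $K=2$. Take a subsequence with a fixed updating node $q$ along which $X^i\to X'$, and put $P'=X'X'^H$. For every $Y$ and $t$, the range of $X^i+tE_qY$ lies in $\mathcal S_q(P^i)$. In the limit, $t=0$ is therefore a local maximizer of $J$ along the ranges of $X'+tE_qY$. This gives $E_q(I-P')RP'=0$. Equation (3) gives the same identity for the other node, so (c) holds.

Suppose finally that $Q=1$ and the network is a star. For a leaf $q$, let $\mu_q$ be the largest eigenvalue of the $q$-th diagonal block of $R$. The range of $E_q$ has codimension one in $\mathcal S_q$, so $\theta_2^i\le\mu_q$ at every update of $q$. At the first such update, the leading Ritz vector is unique and regular. It therefore lies outside the range of $E_q$, and $\theta_1^i>\mu_q$. Since $\theta_1^i$ is nondecreasing, the gaps at the leaves are bounded away from zero. By (4), an output of the central node and the next $K-1$ iterates have a common subsequential limit. This limit is invariant, so (c) holds. ∎

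### D. Proof of Theorem III.3

*Proof (part 1: the exact rate):* By Appendix VI-C, the derivative of a sweep at $\hat P$ is $\Phi=\Phi_K\cdots\Phi_1$. For every $\epsilon>0$, there is a norm in which a sweep multiplies small distances to $\hat P$ by at most $\varrho+\epsilon$. The upper limit in (6) is thus at most $\varrho$. By Lemma VI.3(ii), applied to (9), it is at least $\varrho$ for almost every convergent run.

*Proof (part 2: the bound):* Let $Z_0\in\mathcal T$, $Z_q=\Phi_qZ_{q-1}$, $\Delta_q=Z_q-Z_{q-1}$ and $Y=Z_K$. Put $Y_q=(I-\hat P)E_qY$. By (10) and $h(Z_q,Y_q)=0$,

$$h(Y)=\sum_qh(Y-Z_q,Y_q)=\sum_{j=2}^Kh\Big(\Delta_j,\sum_{q<j}Y_q\Big).$$

The eigenvalues of $h$ lie between $\lambda_Q-\lambda_{Q+1}$ and $\lambda_1-\lambda_M$, and $\|\sum_{q<j}Y_q\|_F\le\|Y\|_F$. Therefore $h(\sum_{q<j}Y_q)\le\kappa h(Y)$. The Cauchy–Schwarz inequality and (11) now give

$$h(Y)\le(K-1)\kappa\sum_jh(\Delta_j)=(K-1)\kappa\,\big(h(Z_0)-h(Y)\big).$$

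Since $\kappa\ge1$, we obtain $\varrho^2\le1-1/(1+(K-1)\kappa)\le1-1/(K\kappa)$.

*Proof (part 3: sharpness):* Let $Q=1$ and $M_k=2$. List the first channels of all nodes before the second channels. For $0<\epsilon<1$, define $R$ by

$$(K+2)I-R=\operatorname{Blkdiag}\left(I-\tfrac1K\mathbf 1\mathbf 1^T,\ \epsilon I+\mathbf 1\mathbf 1^T\right).$$

Then $R$ is positive definite, its principal eigenvector $(\mathbf 1,0)/\sqrt K$ is regular, and $\kappa=(K+\epsilon)/\epsilon$. For every topology, $\Phi$ acts on the second channels as a Gauss–Seidel sweep for $\epsilon I+\mathbf 1\mathbf 1^T$. The successively updated entries obey

$$(1+\epsilon)\eta_j+\eta_{j-1}+\dots+\eta_{j-K+1}=0.$$

Each characteristic root $\omega$ gives an eigenvalue $\omega^K$ of $\Phi$ and satisfies $\omega^{-K}=1+\epsilon(1-\omega^{-1})$. One root tends to $e^{2\pi\sqrt{-1}/K}$ as $\epsilon\to0$. Hence

$$1-\varrho\le\epsilon\left(1-\cos\frac{2\pi}K\right)+o(\epsilon)\le\frac{2\pi^2+o(1)}{K\kappa}.$$

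For small $\epsilon$ this is less than $20/(K\kappa)$. Both $\varrho$ and $\kappa$ are continuous near this $R$, so the strict inequality holds on an open set. ∎

### E. Proof of Theorem III.4

*Proof outline:* The limit vanishes at nodes 2 and 4, which carry the principal eigenvector. Whenever one of these two nodes updates, the block of the other is comparatively small. This damps the principal component.

*Proof:* Write the block of a vector $x$ at node $k$ as $(\alpha_k,\beta_k)$, with slope $\tau_k=\beta_k/\alpha_k$. Let $R=3I+R_0$, where

$$x^HR_0x=2\operatorname{Re}\left(\bar\alpha_1\alpha_3+\tfrac14\bar\beta_1\beta_3+\tfrac12\bar\alpha_2\beta_3+\tfrac12\bar\alpha_4\beta_1+2\bar\beta_2\beta_4\right).$$

The eigenvalues of $R_0$ are $\pm2$, $\pm1$ and $\pm\sqrt{(9\pm\sqrt{17})/32}$. Its second eigenvector $e$ has $\alpha_1=\alpha_3$ and all other entries zero.

The space $\mathcal S_q$ depends only on the slopes of the other nodes. When these vanish, the leading Ritz pair of $R_0$ is $(1,e)$, with gap at least $1/2$. If all slopes have modulus below a small $\delta$, the gap is therefore at least $1/4$. The leading Ritz value is then $\theta=1+O(\delta)$, and its Ritz vector has nonzero $\alpha_1,\alpha_3$ with $\alpha_1/\alpha_3=1+O(\delta)$.

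Start in the open set where all $\alpha_k\ne0$, all $|\tau_k|<\delta$, and $\tau_3\ne0$. The vector computed by node 1 has $\beta_3=\tau_3\alpha_3\ne0$ and satisfies the Ritz equations

$$\theta\beta_1=\tfrac14\beta_3+\tfrac12\alpha_4,$$
$$\theta(1+|\tau_2|^2)\alpha_2=\tfrac12\beta_3+2\bar\tau_2\tau_4\alpha_4,$$
$$\theta(1+|\tau_4|^2)\alpha_4=\tfrac12\beta_1+2\bar\tau_4\tau_2\alpha_2.$$

Thus $(\beta_1,\alpha_2,\alpha_4)=\big((\tfrac13,\tfrac12,\tfrac16)+O(\delta)\big)\beta_3$. All blocks are nonzero, the other slopes are unchanged, and

$$\tau_1^{\rm new}=(\tfrac13+O(\delta))\,\tau_3\ne0.$$

The vector computed next by node 2 has $\beta_1=\tau_1^{\rm new}\alpha_1$ and $\beta_3=\tau_3\alpha_3$, and satisfies

$$\theta\alpha_2=\tfrac12\beta_3,\qquad\theta\beta_2=2\tau_4\alpha_4,\qquad\theta(1+|\tau_4|^2)\alpha_4=\tfrac12\beta_1+2\bar\tau_4\beta_2.$$

Hence $\alpha_4=(\frac12+O(\delta))\beta_1$. Again all blocks are nonzero, and

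$$\tau_2^{\rm new}=(2+O(\delta))\,\tau_4\,\frac{\tau_1^{\rm new}}{\tau_3}=(\tfrac23+O(\delta))\,\tau_4.$$

The matrix $R_0$ is unchanged under the exchange $1\leftrightarrow3$, $2\leftrightarrow4$. The next two updates therefore give

$$\tau_3^{\rm new}=(\tfrac13+O(\delta))\,\tau_1^{\rm new}\ne0,\qquad\tau_4^{\rm new}=(\tfrac23+O(\delta))\,\tau_2^{\rm new}.$$

For small $\delta$, the initial conditions are reproduced after every sweep, and all slopes tend to zero geometrically. The run is regular, its gaps are at least $1/4$, and it converges to the span of $e$. ∎

### F. Proof of Theorem IV.1

*Proof outline:* The update is rational, so Proposition VI.2 is not needed. Power iterations also satisfy an ascent inequality that involves no gap.

*Proof (part 1: ranks):* Since $R$ is positive definite, (7) preserves the dimension $Q$. By induction, the matrices $X^0$ for which $P^0,\dots,P^n$ are regular form the complement of an algebraic set, and $P^n$ is a rational function of the real coordinates of $X^0$ on this complement. By (C1), the complement contains a basis of the principal subspace, so it has full measure.

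The Jacobian of $P^n$ thus attains its maximal rank almost everywhere. These ranks are nonincreasing in $n$. As in Appendix VI-B, some power of the sweep map satisfies the hypotheses of Lemma VI.3.

*Proof (part 2: convergence):* Consider one inner iteration at node $q$, with projector $\Pi$ and an orthonormal basis $Y=\Pi Y$ of the current subspace. Take the polar decomposition $\Pi RY=Y'B$, so that $\|B\|\le\lambda_1$. Then

$$\operatorname{Re}\operatorname{Tr}\big((Y'-Y)^HRY\big)=\operatorname{Tr}B-\operatorname{Re}\operatorname{Tr}(Y^HY'B)\ge0.$$

Expanding the quadratic objective shows that $J$ increases by at least $\lambda_M\|Y'-Y\|_F^2$. All step lengths therefore tend to zero. Moreover,

$$E_q(I-YY^H)RY=E_q(I-YY^H)(Y'-Y)B,$$

so every accumulation point is invariant.

Applying a positive definite matrix to a vector does not decrease its Rayleigh quotient with respect to that matrix. The smallest Ritz value on the current subspace is thus nondecreasing. It initially exceeds $\sigma^2$ whenever $A^HX^0$ has rank $Q$, which holds almost everywhere. The accumulation points are then among the finitely many eigenprojectors. Since the steps tend to zero, the run converges to one of them. By (C1), every update is smooth near this limit and fixes it.

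*Proof (part 3: optimality):* Use (5) at the limit. For any basis $Y$ of the current subspace, let $P_Y$ be its projector and put $\Theta=(Y^HY)^{-1}Y^HRY$. The next inner iterate is spanned by $Y+\Pi(I-P_Y)RY\Theta^{-1}$. The residual vanishes at the limit, so the variation of $\Pi$ does not contribute to first order. Each inner iteration thus has the linearization

$$Z\mapsto Z+\Delta,\qquad\Delta=\Pi_q(RZ-Z\Lambda)\Lambda^{-1}\in\mathcal T_q.$$

Since $h(\Delta,Z)=-\operatorname{Tr}(\Delta^H\Delta\Lambda)$, we obtain

$$h(Z+\Delta)=h(Z)-\operatorname{Tr}(\Delta^H\Delta\Lambda)-\operatorname{Tr}(\Delta^HR\Delta).$$

The decrease is strict unless $\Delta=0$, that is, unless $h(Z,\mathcal T_q)=0$. Inequality (12) follows as before. The derivative of a sweep therefore has spectral radius larger than one at every eigenprojector other than $\hat P$, and smaller than one at $\hat P$. Lemma VI.3(ii) excludes the other limits for almost every $X^0$, and convergence to $\hat P$ is geometric. ∎
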